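# A ONE-EXTRA-COMPARISON PROOF OF THE ESTIMATION RATE FOR DYNAMIC BRADLEY–TERRY LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leaderboards for sports teams and language models can be fitted by expanding each ability curve in a temporal basis and minimizing a penalized logistic loss. Anonymous (2026) showed that this fit exists uniquely with probability tending to one and bounded its estimation error. We give a short, self-contained proof of that theorem under its original conditions. The proof rests on one observation: an extra win cannot lower the fitted log odds of the matchup that was won, and an extra loss cannot raise them. A fresh outcome points away from the target with probability essentially bounded below, so population error is controlled by in-sample error. The in-sample error is bounded by the usual least-squares projection calculation. No estimate of the sample Gram matrix, uniform law of large numbers, or stability bound is needed. The argument also gives explicit constants at every sample size.

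## 1 INTRODUCTION

We revisit the accuracy of time-varying abilities learned from sparse pairwise comparisons. Anonymous (2026) extend the Bradley–Terry (BT) model (Bradley & Terry, 1952) with a temporal basis of growing dimension and a quadratic penalty. Their main result, Theorem 1 of that paper, bounds the error by the sum of an approximation term, a dimension term, and a penalty term. Such a bound is easy to obtain at the comparisons used for fitting. The remaining work is to extend it to the population of comparisons. We show that, for binary outcomes, this extension follows from a sign.

**Our Contributions** We add one independent comparison to the sample and refit. Whenever the new outcome points in the direction of the old error, the refitted error at the new matchup is at least as large as the old error there. The old error is out of sample, whereas the refitted error is in sample. This gives a transfer inequality (Proposition 2) whose proof uses neither the dimension of the model nor the curvature of the criterion.

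Together with a fixed-design calculation (Proposition 1), the inequality bounds a single second moment. Existence, uniqueness, and both rates follow from that moment. The growth condition of the theorem is used once, in Markov's inequality. As in the original statement, the penalty may vanish or be singular, the design may change with the sample size, and the true log odds may be unbounded and lie outside the fitted space.

**Related Work on Rates for Penalized Likelihood** Three established routes lead to results of this kind.

The first bounds the score and then compares the sample Gram or Hessian matrix with its population version in all directions. It is standard for series and spline estimators (Newey, 1997; Huang, 1998; Hirano et al., 2003; Huang & Su, 2021), and it underlies the finite-sample analyses of Kuchibhotla (2018) and Ostrovskii & Bach (2021). The second controls a local empirical process by symmetrization and contraction (van de Geer, 2008). The third bounds how far the fit moves when an observation is removed (Bousquet & Elisseeff, 2002; Koren & Levy, 2015; Gonen & Shalev-Shwartz, 2016). For linear predictors, this takes quadratic growth around the random minimizer, a Lipschitz bound, and a leverage or preconditioning step. The resulting excess risk must then be converted into a distance. The version of Anonymous (2026) available to us omits the appendix containing the original proof, so we compare our argument with these three routes.

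The third route is closest to ours. We take from it the use of exchangeability and the fact that including an observation cannot increase the loss fitted to it. However, we need only the direction in which the fit moves, and never estimate the distance. Refitting with each possible label of a test point appears in Forster & Warmuth (2002), Vovk & Petej (2014), and Mourtada & Gaïffas (2022), where it defines new predictors. Order preservation and deletion of one observation are used for Lipschitz least squares in arXiv:2612.35456 (2026, Section 7.1). Proposition 1 is a textbook calculation, and localization by convexity is classical (Hjort & Pollard, 1993). The step that is new, to our knowledge, is Proposition 2.

## 2 METHODOLOGY

We recall the model and estimator of Anonymous (2026). There are $J\ge2$ items, whose true abilities $\boldsymbol\beta^0(t)\in\mathbb R^J$ sum to zero and are square-integrable on $[0,1]$. The comparisons $(T_k,i_k,j_k,Y_k)$, $k=1,\dots,n$, are independent with a common law that may depend on $n$. We call $(T_k,i_k,j_k)$ the $k$th design point. The outcome $Y_k\in\{0,1\}$ satisfies

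$$p_k:=\Pr(Y_k=1\mid T_k,i_k,j_k)=\sigma\{\beta^0_{i_k}(T_k)-\beta^0_{j_k}(T_k)\},\qquad \sigma(x)=(1+e^{-x})^{-1}.$$

Let $\boldsymbol\phi(t)$ collect $M_n$ linearly independent functions in $L^2[0,1]$, and let the columns of $C\in\mathbb R^{J\times(J-1)}$ be an orthonormal basis of $\mathbf 1_J^\perp$. The fitted space $\mathcal B_n$ consists of the curves $\boldsymbol\beta_\theta(t)=CA\boldsymbol\phi(t)$, where $\theta=\mathrm{vec}(A^\top)\in\mathbb R^{d_n}$ and $d_n=(J-1)M_n$. Under $\boldsymbol\beta_\theta$, comparison $k$ has log odds $z_k^\top\theta$, with $z_k=C^\top(e_{i_k}-e_{j_k})\otimes\boldsymbol\phi(T_k)$.

Fix a deterministic $\rho_n\ge0$ and a penalty $J_{M_n}(\boldsymbol\beta_\theta)=\theta^\top P_{M_n}\theta$ with $P_{M_n}\succeq0$. After multiplication by $n$, the penalized criterion is

$$F(\theta)=\sum_{k=1}^n f_k(\theta)+n\rho_n\theta^\top P_{M_n}\theta,\qquad f_k(\theta)=\log\{1+\exp(z_k^\top\theta)\}-Y_kz_k^\top\theta. \tag{1}$$

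When $F$ has a unique minimizer $\widehat\theta$ on $\mathbb R^{d_n}$, the estimator is $\widehat{\boldsymbol\beta}_n=\boldsymbol\beta_{\widehat\theta}$. Its definition in other cases plays no role.

## 3 STATISTICAL PROPERTIES

We state the losses and conditions, then the two steps of the argument, and then the theorem. The proofs are in Appendix A. For a vector of functions $h$, the integrated and design-weighted losses are

$$\mathcal A(h)=\sum_{i=1}^J\int_0^1h_i(t)^2\,dt,\qquad \mathcal P_n(h)=\mathbb E\big[\{h_{i_1}(T_1)-h_{j_1}(T_1)\}^2\big].$$

Let $\kappa_n$ be the infimum of $\mathcal P_n(h)/\mathcal A(h)$ over $h\in\mathcal B_n$ with $\mathcal A(h)>0$. Put $G=\mathbb E z_1z_1^\top$ and $\|v\|_G^2=v^\top Gv=\mathcal P_n(\boldsymbol\beta_v)$. For a deterministic approximant $\boldsymbol\beta_n^*=\boldsymbol\beta_{\theta^*}\in\mathcal B_n$, set $a_n^2=\mathcal A(\boldsymbol\beta_n^*-\boldsymbol\beta^0)$, $\tilde a_n^2=\mathcal P_n(\boldsymbol\beta_n^*-\boldsymbol\beta^0)$, and

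$$w_n=\tilde a_n^2+d_n/n+\rho_nJ_{M_n}(\boldsymbol\beta_n^*),\qquad \ell_n^2=\operatorname{ess\,sup}\,z_1^\top G^{-1}z_1 .$$

The conditions are those of Anonymous (2026).

(A1) For all large $n$, $\mathbb E\|z_1\|_2^2<\infty$, $G\succ0$, and $\ell_n<\infty$.

(A2) Both $a_n$ and $\tilde a_n$ are finite, and $|z_1^\top\theta^*|\le B$ almost surely, where $B$ does not depend on $n$.

(A3) $\ell_n^2w_n\to0$.

Fix any $n$ at which A1 and A2 hold. Then $\kappa_n>0$, since $G\succ0$ and $\mathcal A(\boldsymbol\beta_v)$ is a finite quadratic form in $v$. Define

$$b=\sigma'(B+1)\in(0,1/4],\qquad K=\{\theta:\|\theta-\theta^*\|_G\le1/\ell_n\}.$$

Draw one more independent comparison from the same law and give it the index $0$. Let $\bar\theta$ minimize $F+f_0$ over the compact set $K$. We compare the in-sample errors of this refit with the population error of the original fit over $K$:

$$u_k=z_k^\top(\bar\theta-\theta^*)\quad(0\le k\le n),\qquad D=\max\{\|\theta-\theta^*\|_G:\theta\in\operatorname{argmin}_KF\}.$$

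**Proposition 1** (In-sample error)**.** *Under A1–A2, $\mathbb Eu_0^2\le w_n/b^2$.*

This is the only place where the dimension and the size of the penalty enter. The next result takes the place of the Gram-matrix, empirical-process, or stability estimate.

**Proposition 2** (Transfer to the population)**.** *Under A1–A2,*

$$\mathbb ED^2\le\frac2b\,\mathbb Eu_0^2+\frac{\tilde a_n^2}{16b^2}.$$

The two propositions give $\mathbb ED^2\le3w_n/b^3$. Condition A3 says precisely that this bound is negligible compared with the squared radius of $K$. The restriction to $K$ is therefore inactive with probability tending to one.

**Theorem 1** (Estimation error)**.** *Under A1–A2, there is an event $U_n$ of probability at least $1-3\ell_n^2w_n/b^3$ on which $F$ has exactly one minimizer in $\mathbb R^{d_n}$, and*

$$\mathbb E\big[\mathcal P_n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^0)\mathbf 1_{U_n}\big]\le\frac{7w_n}{b^3},\qquad \mathbb E\big[\mathcal A(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^0)\mathbf 1_{U_n}\big]\le2a_n^2+\frac{6w_n}{b^3\kappa_n}. \tag{2}$$

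*If A3 also holds, then $\Pr(U_n)\to1$ and*

$$\mathcal P_n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^0)=O_p(w_n),\qquad \mathcal A(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^0)=O_p\Big(a_n^2+\frac{w_n}{\kappa_n}\Big). \tag{3}$$

The conclusion under A1–A3 is Theorem 1 of Anonymous (2026) in full. The finite-sample bounds (2) require no additional argument.

**Remark 1.** Proposition 2 does not conceal an equivalence between the sample and population norms. Replace $K$ by the compact convex set $\{\theta:|z_1^\top\theta|\le B\text{ almost surely}\}$. The proof of Proposition 1 is unchanged. In the proof of Proposition 2, the bound $|s|\le1$ becomes $|s|\le2B$, which changes the last term of the conclusion to $B^2\tilde a_n^2/(4b^2)$. This constrained fit thus has $\mathbb ED^2=O(w_n)$ with no condition on $\ell_n$, even for designs whose sample Gram matrix is singular with probability tending to one. Gonen & Shalev-Shwartz (2016) obtain comparable excess-risk bounds for constrained fits by stability.

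## 4 DISCUSSION

We have derived the estimation theorem for the dynamic BT model from a projection calculation and the monotonicity of a fit in one added outcome. The simplification is the removal of an ingredient. Each established route needs a quantitative estimate for a random matrix, a supremum, or the displacement of a minimizer. Under A3 the matrix estimate can be made short, but it still controls every direction in the fitted space and calls on the growth condition a second time. Here that estimate is replaced by adding two optimality inequalities and reading off a sign. Uniqueness needs no eigenvalue bound either, because $D$ controls all minimizers over $K$ at once.

The Kronecker form of $z_k$ is never used, so both propositions also hold for independent, identically distributed comparisons with covariate-augmented design vectors. The method does rely on binary outcomes, and the transfer costs a factor of order $1/b$, which is constant under A2. It yields second-moment bounds, which suffice for (3), but no exponential tails.

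## Reproducibility Statement

This paper reports no experiments. Appendix A contains the whole argument and invokes no result from the works cited.

## AI Use Statement

The argument and text were produced by an AI system. They have not been verified with a proof assistant.

## A PROOFS

Write $p_k^*=\sigma(z_k^\top\theta^*)$ and $\delta_k=p_k-p_k^*$. Since $\sigma$ is $1/4$-Lipschitz, $\mathbb E\delta_k^2\le\tilde a_n^2/16$. By Cauchy–Schwarz and A2, almost surely, for all $0\le k\le n$ and $\theta\in K$,

$$|z_k^\top(\theta-\theta^*)|\le1\qquad\text{and hence}\qquad\sigma'(z_k^\top\theta)\ge b. \tag{4}$$

Each loss is strictly convex in its log odds and the penalty is convex, so $u=(u_0,\dots,u_n)$ does not depend on the choice of $\bar\theta$. Since $K$ is compact and limits of minimizers are minimizers, $u$ is continuous and $D$ is upper semicontinuous in the data $(z_k,Y_k)_k$. Both are therefore measurable.

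### A.1 Proof of Proposition 1

Put $\varepsilon_k=Y_k-p_k^*$. Taylor's theorem and (4) give $f_k(\bar\theta)-f_k(\theta^*)\ge-\varepsilon_ku_k+bu_k^2/2$. Sum over $k=0,\dots,n$. Since $(F+f_0)(\bar\theta)\le(F+f_0)(\theta^*)$ and the penalty is nonnegative,

$$\frac b2\|u\|_2^2\le\varepsilon^\top u+n\rho_nJ_{M_n}(\boldsymbol\beta_n^*).$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(z_k^\top v)_{k=0}^n:v\in\mathbb R^{d_n}\}$. This subspace contains $u$, so

$$\varepsilon^\top u=(\Pi\varepsilon)^\top u\le\frac b4\|u\|_2^2+\frac1b\|\Pi\varepsilon\|_2^2 .$$

Given the design points, $\Pi$ is fixed with trace at most $d_n$, and the $\varepsilon_k$ are independent with means $\delta_k$ and variances at most $1/4$. Hence $\mathbb E\|\Pi\varepsilon\|_2^2\le d_n/4+(n+1)\tilde a_n^2/16$. Combining these bounds and using $4b\le1$,

$$b^2\,\mathbb E\|u\|_2^2\le d_n+(n+1)\tilde a_n^2/4+n\rho_nJ_{M_n}(\boldsymbol\beta_n^*)\le(n+1)w_n .$$

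The criterion $F+f_0$ is symmetric in the $n+1$ comparisons, so $\mathbb E\|u\|_2^2=(n+1)\mathbb Eu_0^2$. ∎

### A.2 Proof of Proposition 2

Condition on comparisons $1,\dots,n$, and write $\mathbb E_0$ for expectation over comparison $0$. Fix a minimizer $\theta$ of $F$ over $K$ that attains $D$, and put $s=z_0^\top(\theta-\theta^*)$. Then $\mathbb E_0s^2=D^2$, and $|s|\le1$ by (4).

Adding $F(\theta)\le F(\bar\theta)$ to $(F+f_0)(\bar\theta)\le(F+f_0)(\theta)$ gives $f_0(\bar\theta)\le f_0(\theta)$. The loss is strictly decreasing in the log odds after a win and strictly increasing after a loss. Therefore

$$u_0\ge s\ \text{ if }Y_0=1,\qquad u_0\le s\ \text{ if }Y_0=0.$$

In particular, $u_0^2\ge s^2$ whenever $Y_0=\mathbf 1\{s>0\}$. Given design point $0$, this event has probability at least

$$\min(p_0,1-p_0)\ge p_0^*(1-p_0^*)-|\delta_0|\ge b-|\delta_0|,$$

by (4) and $\sigma'=\sigma(1-\sigma)$. Since $|\delta_0|s^2\le|\delta_0s|\le bs^2/2+\delta_0^2/(2b)$, we obtain

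$$\mathbb E_0u_0^2\ge\mathbb E_0\big[(b-|\delta_0|)s^2\big]\ge\frac b2D^2-\frac{\tilde a_n^2}{32b}.$$

Take expectations over comparisons $1,\dots,n$ and rearrange. ∎

### A.3 Proof of Theorem 1

The propositions give $\mathbb ED^2\le3w_n/b^3$. By Markov's inequality, the event $U_n=\{D<1/\ell_n\}$ has probability at least $1-3\ell_n^2w_n/b^3$.

On $U_n$, every minimizer of $F$ over $K$ is interior to $K$, and so is a global minimizer by convexity. Fix one. If there were a second global minimizer, $F$ would be constant on the segment joining the two. Being real analytic, it would be constant on the whole line through them. That line meets the boundary of $K$, contradicting $D<1/\ell_n$.

Thus on $U_n$ the estimator exists uniquely and $\mathcal P_n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_n^*)=D^2$. Because $\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_n^*\in\mathcal B_n$, the inequality $(x+y)^2\le2x^2+2y^2$ and the definition of $\kappa_n$ yield

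$$\mathcal P_n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^0)\le2\tilde a_n^2+2D^2,\qquad \mathcal A(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^0)\le2a_n^2+2D^2/\kappa_n .$$

Taking expectations on $U_n$ proves (2). Under A3, $\Pr(U_n)\to1$, and (3) follows from (2) by Markov's inequality. ∎
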